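\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\title{\bf A Gap Comparison Strategy for Proving Bootstrap Validity in Difference-in-Differences Bracketing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bracketing in difference-in-differences (DID) places a treatment effect between the smallest and the largest of several estimable contrasts. Ye, Keele, Hasegawa and Small introduced a modified bootstrap for such bounds, and their main inference theorem asserts that it is uniformly valid in two asymptotic regimes. We give a short proof of all four parts of that theorem. One inequality between the estimated and true gaps to the minimum serves both regimes, and one application of the probability integral transform yields every coverage statement. The deepest result used is the Lindeberg--Feller theorem. The theorem as printed omits a condition on variances that its original proof uses tacitly. We state such a condition, and show by counterexample that the printed statement is false in each place where we impose it. Two of the three original conditions on the tuning sequence are then unnecessary.
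\end{abstract}

\noindent{\it Keywords:} bootstrap, partial identification, probability integral transform, uniform inference, union bounds

\section{Introduction}

A difference-in-differences (DID) analysis imputes the untreated trend of a treated group from a control group. When no single control group is credible, there may still be two whose trends lie on either side of the missing one. Extending \citet{hasegawa}, \citet{ykhs} (henceforth YKHS) showed that the average treatment effect for the treated then lies between the minimum and the maximum of finitely many DID contrasts. They call these \emph{union bounds}. The identification step is a telescoping sum. The substantial result is their Theorem 2, on the uniform validity of confidence intervals (CIs) built from a modified bootstrap.

Several lines of work treat inference on a minimum or a maximum. \citet{berger} discuss intersection-union methods. \citet{dumbgen} and \citet{fang} explain why the ordinary bootstrap fails for functions that are only directionally differentiable. The resampling law of YKHS is adapted from \citet{guo}, and is also an instance of the rescaled bootstrap of \citet{dumbgen} and the numerical delta method of \citet{hong}. To obtain uniformity, YKHS pair it with an estimator computed on a subsample. \citet{bei} proposes a different interval for union bounds, based on conditional inference. The only proof of the YKHS theorem known to us is the original one. It links the bootstrap law to the sampling law through three auxiliary distribution functions, and it relies on Theorem 3.1 and the proof of Theorem 3.7 of \citet{romano}.

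This article gives a shorter proof that uses only textbook limit theorems. The sampling statistic and its bootstrap version are both of the form $\min_j(\text{noise}_j+\text{gap}_j)$. An estimated gap is nonnegative, and it is at least the true gap less the estimation error. Together these two bounds show that the bootstrap statistic is asymptotically no smaller, in distribution, than the sampling statistic. All four conclusions follow from that comparison.

Some ingredients are borrowed. The noise-plus-gap representation appears, written in terms of events, in the proof of YKHS. Letting the gaps converge in $[0,\infty]$ along a subsequence is the device of \citet{ag} and \citet{as}. The conditional Lindeberg argument is the classical one for the bootstrap of a mean \citep[Theorem 23.4]{vdv}. The observation that only one end of a wide identified set matters is due to \citet{imbens}; see also \citet{stoye}.

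One qualification is needed. Read literally, the theorem of YKHS is false, because its hypotheses allow variances to cancel or to diverge across the family of distributions. We prove it under a scale condition, Assumption \ref{as:scale}, and show that none of our uses of this condition can be dropped.

Section \ref{sec:review} recalls the bounds and the procedure. Section \ref{sec:main} states the theorem, explains the argument and examines the scale condition. Section \ref{sec:end} concludes. The Supplement, which follows the references, contains the complete proofs.

\section{Review: DID Bracketing and the Modified Bootstrap}\label{sec:review}

The material in this section is from YKHS, with small changes of notation.

\subsection{Identification}

Each individual belongs to a group $G\in\{trt,a,b\}$ and has outcomes $Y_1,\dots,Y_T$. Group $trt$ is treated from period 2 onward, and the other two groups are never treated. With $Y_t^{(0)}$ the untreated potential outcome, put
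\[
\Delta_t(g)=E[Y_t^{(0)}-Y_{t-1}^{(0)}\mid G=g],\qquad ATT_t=E[Y_t-Y_t^{(0)}\mid G=trt].
\]

\begin{assum}[monotone trends]\label{as:mono}
For $t=2,\dots,T$, $\Delta_t(trt)$ lies between $\Delta_t(a)$ and $\Delta_t(b)$.
\end{assum}

Let $\tau_s(g)=E[Y_s-Y_{s-1}\mid G=trt]-\Delta_s(g)$, which is estimable for $g=a,b$. Since $Y_1=Y_1^{(0)}$, telescoping gives $ATT_t=\sum_{s=2}^t\tau_s(trt)$. Under Assumption \ref{as:mono}, the $s$th term lies between $\tau_s(a)$ and $\tau_s(b)$. This proves the identification result.

\begin{theorem}[YKHS, Theorem 1]
Under Assumption \ref{as:mono}, for $t=2,\dots,T$,
\[
\sum_{s=2}^t\min\{\tau_s(a),\tau_s(b)\}\le ATT_t\le\sum_{s=2}^t\max\{\tau_s(a),\tau_s(b)\}.
\]
\end{theorem}

The endpoints are the least and the greatest of the $2^{t-1}$ sums $\sum_s\tau_s(g_s)$ with $g_s\in\{a,b\}$. Each sum is linear in the group-by-period means.

\subsection{Estimation and Inference}

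The data consist of $N$ i.i.d.\ individuals with law $P\in\cP$. The indicator $I_t$ that $Y_t$ is observed is independent of $(Y_t,G)$, and $P(I_t=1)$ and $P(G=g)$ are bounded away from zero over $\cP$. For each cell $(g,t)$ define
\[
\mu_{gt}=E[Y_t\mid G=g],\qquad v_{gt}=\frac{\one(G=g)I_t}{P(G=g,I_t=1)},\qquad r_{gt}=(Y_t-\mu_{gt})v_{gt}.
\]
The bounding parameters are $\theta_j=c_j^\top\mu$, $j=1,\dots,k$, for fixed vectors $c_j$. Cells that enter no $\theta_j$ are discarded. A subscript $\min$ or $\max$ denotes the extreme over $j$, and the identified set is $\Psi_0(P)=[\theta_{\min},\theta_{\max}]$.

Replacing $\mu$ by the sample cell means gives $\hat\theta_{Nj}$ on the full sample, $\hat\theta_{mj}$ on a subsample of size $m\le N$ chosen independently of the data, and $\hat\theta_j^*$ on a nonparametric bootstrap sample of size $N$. An empty cell is given mean zero. The sampling statistics and their modified bootstrap versions are
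\begin{align*}
W&=\sqrt m(\hat\theta_{m,\min}-\theta_{\min}),& W^*&=\sqrt N\{\min_j(\hat\theta_j^*+d_{j,\min})-\hat\theta_{N,\min}\},\\
M&=\sqrt m(\hat\theta_{m,\max}-\theta_{\max}),& M^*&=\sqrt N\{\max_j(\hat\theta_j^*+d_{j,\max})-\hat\theta_{N,\max}\},
\end{align*}
where $d_{j,\min}=(1-\sqrt{m/N})(\hat\theta_{N,\min}-\hat\theta_{Nj})$, and $d_{j,\max}$ is the same with $\max$ in place of $\min$.

Let $L_m,R_m$ be the distribution functions of $W,M$, and let $\hat L,\hat R$ be those of $W^*,M^*$ given the data. For $p\in(0,1)$, the critical values and confidence limits are
\begin{align*}
c_L^*(p)&=\inf\{x:\hat L(x)\ge p\},& \hat l(p)&=\hat\theta_{m,\min}-m^{-1/2}c_L^*(p),\\
c_U^*(p)&=\sup\{x:\hat R(x)\le p\},& \hat u(p)&=\hat\theta_{m,\max}-m^{-1/2}c_U^*(1-p).
\end{align*}

YKHS assume that every cell satisfies the standardized uniform integrability condition
\begin{equation}\label{eq:ui}
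\lim_{\lambda\to\infty}\sup_{P\in\cP}E_P\left[\frac{r_{gt}^2}{\var(r_{gt})}\,\one\left\{\frac{|r_{gt}|}{\var(r_{gt})^{1/2}}>\lambda\right\}\right]=0,
\end{equation}
and that one of two regimes applies. Let $\gamma(P)$ be the smallest nonzero number among the $\theta_j-\theta_{\min}$ and $\theta_{\max}-\theta_j$, with $\gamma(P)=\infty$ if all of them vanish. The regimes are:
\begin{itemize}
\item[(S1)] $m=N$ and $\sqrt N\inf_{P\in\cP}\gamma(P)\to\infty$;
\item[(S2)] $m\to\infty$ and $m/N\to0$.
\end{itemize}
The family $\cP$ may vary with $N$, provided that \eqref{eq:ui} and the other bounds are uniform in $N$ too.

\section{A Gap Comparison Strategy}\label{sec:main}

\subsection{Uniform Validity}

Write $\sigma_j^2(P)=\var(c_j^\top r)$ for the asymptotic variance of the $j$th estimator, and put $\bar\sigma^2(P)=\max_{g,t}\var(r_{gt})$.

\begin{assum}[scale]\label{as:scale}
(i) There is $\kappa>0$ with $\sigma_j(P)\ge\kappa\bar\sigma(P)$ for all $j$ and all $P\in\cP$. (ii) $\sup_{P\in\cP}\bar\sigma(P)<\infty$.
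\end{assum}

This holds whenever the cell variances are bounded above and the $\sigma_j$ are bounded away from zero. It allows the joint covariance matrix of the estimators to be singular, as it is for $ATT_t$ with $t\ge3$. The original proof needs conditions of both kinds. It passes from weak convergence to uniform closeness of distribution functions, which calls for a limit without atoms. It also treats root-$N$ estimation errors as bounded in probability along every sequence in $\cP$.

\begin{theorem}[YKHS, Theorem 2, with the scale condition stated]\label{th:main}
Suppose that \eqref{eq:ui} and Assumption \ref{as:scale} hold, together with (S1) or (S2). Let $p,\alpha\in(0,1)$.

\noindent(a) For every $\epsilon>0$,
\[
\sup_{P\in\cP}P\Big[\sup_x\{\hat L(x)-L_m(x)\}>\epsilon\Big]\to0,\qquad
\sup_{P\in\cP}P\Big[\inf_x\{\hat R(x)-R_m(x)\}<-\epsilon\Big]\to0.
\]
(b) The critical values satisfy
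\[
\liminf_{N\to\infty}\inf_{P\in\cP}P\{W\le c_L^*(p)\}\ge p,\qquad
\liminf_{N\to\infty}\inf_{P\in\cP}P\{M\ge c_U^*(1-p)\}\ge p.
\]
(c) The interval $CI_{1-\alpha}=[\hat l(1-\alpha/2),\hat u(1-\alpha/2)]$ satisfies
\[
\liminf_{N\to\infty}\inf_{P\in\cP}P\{\Psi_0(P)\subseteq CI_{1-\alpha}\}\ge1-\alpha.
\]
(d) Let $\rho=\rho_N\ge0$ satisfy $\rho/\sqrt m\to0$. Put $\hat w^+=\max\{\hat u(1/2)-\hat l(1/2),0\}$ and $\hat p=1-\Phi(\rho\hat w^+)\alpha$, with $\Phi$ the standard normal distribution function. The interval $CI^\psi_{1-\alpha}=[\hat l(\hat p),\hat u(\hat p)]$ satisfies
\[
\liminf_{N\to\infty}\inf_{P\in\cP}\inf_{\psi\in\Psi_0(P)}P\{\psi\in CI^\psi_{1-\alpha}\}\ge1-\alpha.
\]
Under (S2), parts (a)--(c) do not require Assumption \ref{as:scale}(ii).
\end{theorem}

YKHS do not name a mode of convergence for the random quantities in (a); we use convergence in probability, uniformly over $\cP$. In (d) they also require that $\rho\to\infty$ and that $\rho|\hat w^+-(\theta_{\max}-\theta_{\min})|\to0$ in probability. The first requirement is not needed, and the second follows from the proof.

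The proof is in Section \ref{sec:proof}. It compares the true and estimated gaps,
\begin{equation}\label{eq:gaps}
h_j=\sqrt m(\theta_j-\theta_{\min}),\qquad \hat h_j=\sqrt m(\hat\theta_{Nj}-\hat\theta_{N,\min}).
\end{equation}
We have $\hat h_j\ge0$, and a minimum moves by no more than the largest change in its arguments. Therefore
\begin{equation}\label{eq:key}
\hat h_j\ \ge\ \tilde h_j:=\max(h_j-D,0),\qquad D=2\sqrt m\,\max_i|\hat\theta_{Ni}-\theta_i|.
\end{equation}
Under (S2), $D$ tends to zero. Under (S1), $D$ is bounded in probability, and each $h_j$ either vanishes or diverges. In both cases $\tilde h_j$ has the same limit as $h_j$. It follows that $\hat L$ is asymptotically at most the limiting distribution function $F$ of $W$. Since $F(W)$ is asymptotically uniform, coverage follows at fixed and data-dependent levels alike.

\subsection{Assessing the Scale Assumption}

Theorem \ref{th:main} uses Assumption \ref{as:scale}(i) throughout, and Assumption \ref{as:scale}(ii) for (S1) and for part (d). Each use is needed even in the two-period DID problem.

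\begin{prop}\label{pr:counter}
Let $\alpha\in(0,1/2)$, $T=2$ and $(\theta_1,\theta_2)=(\tau_2(a),\tau_2(b))$. In each of the following cases there is a family $\cP$ that satisfies \eqref{eq:ui} and has the stated properties.

\noindent(a) Assumption \ref{as:scale}(ii) and the separation condition in (S1) hold, but the worst-case coverage of both intervals tends to zero for every choice of $m$.

\noindent(b) Assumption \ref{as:scale}(i) and (S1) hold, but conclusion (c) of Theorem \ref{th:main} fails.

\noindent(c) Assumption \ref{as:scale}(i) and (S2) hold, and all three conditions of YKHS on $\rho$ hold at each $P\in\cP$, but conclusion (d) of Theorem \ref{th:main} fails.
\end{prop}

Assumption \ref{as:scale}(i) serves only to make $F$ continuous. Without it, an arbitrarily small widening restores coverage, in the manner of \citet{ashi}. Under (S2), the next result uses only the printed hypotheses of YKHS.

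\begin{prop}\label{pr:slack}
Suppose that \eqref{eq:ui} holds, together with either (S2), or (S1) and Assumption \ref{as:scale}(ii). For every $\epsilon>0$, conclusions (b) and (c) of Theorem \ref{th:main} hold with $c_L^*+\epsilon\bar\sigma(P)$ and $c_U^*-\epsilon\bar\sigma(P)$ in place of $c_L^*$ and $c_U^*$.
\end{prop}

\section{Concluding Remarks}\label{sec:end}

The argument saves work in three places. Inequality \eqref{eq:key} replaces the separate treatment of minimizing and non-minimizing indices. Comparing both statistics with one limit law removes the chain of intermediate approximations and the appeal to uniform subsampling and bootstrap theorems. Working with $F(W)$ removes the need to approximate the random level $\hat p$ by a population level, so that (b), (c) and (d) are all read from one bound.

The DID structure enters only through Lemma \ref{le:clt} below. The rest of the proof applies to any finite collection of estimators with a joint normal limit, positive limiting variances and a consistent bootstrap along sequences in $\cP$. We do not claim that Assumption \ref{as:scale} is the weakest possible repair of the printed statement.

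\newpage
\begin{center}{\bf\Large Supplement}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Technical Proofs}

We write $\Rightarrow$ for weak convergence, and $E_*,\cov_*$ for moments given the data. Besides the elementary properties of weak convergence, we use two classical results \citep[Proposition 2.27 and Lemma 2.11]{vdv}.

\emph{Lindeberg--Feller.} For each $n$, let $\bar\xi_n$ be the average of $n$ independent copies of a random vector $\xi_n$. If $\cov(\xi_n)\to\Sigma$ and $E[\|\xi_n\|^2\one(\|\xi_n\|>\epsilon\sqrt n)]\to0$ for every $\epsilon>0$, then $\sqrt n(\bar\xi_n-E\xi_n)\Rightarrow\mathcal N(0,\Sigma)$.

\emph{P\'olya.} Distribution functions that converge weakly to a continuous distribution function converge uniformly.

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}

If an assertion fails, it fails by a fixed margin along a subsequence of sample sizes, at some $P_N\in\cP$ and, in (d), some $\psi_N\in\Psi_0(P_N)$. So it suffices to take any such sequence and verify the assertion along a further subsequence. We pass to subsequences freely, suppress the index $N$, and realize the data sets for all $N$ on one product space.

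Divide the outcomes by $\bar\sigma(P_N)$ and multiply $\rho$ by it. This leaves the events in the theorem, condition \eqref{eq:ui} and Assumption \ref{as:scale}(i) unchanged. It preserves (S1) and $\rho/\sqrt m\to0$ by Assumption \ref{as:scale}(ii), which is used nowhere else. Now $\bar\sigma=1$, so $\|r\|^2$ is uniformly integrable, and we may suppose that $\cov(r)\to\Sigma$. Let $C$ be the matrix with rows $c_j^\top$, and put
\[
Z\sim\mathcal N(0,C\Sigma C^\top),\qquad Z^{(n)}=\sqrt n(\hat\theta_n-\theta)\quad(n=m,N),\qquad Z^*=\sqrt N(\hat\theta^*-\hat\theta_N).
\]

\begin{lemma}\label{le:clt}
We have $Z^{(m)}\Rightarrow Z$ and $Z^{(N)}\Rightarrow Z$. Along a subsequence, almost surely, $Z^*\Rightarrow Z$ given the data.
\end{lemma}

\begin{proof}
In each of the three samples, the mean of a nonempty cell is $\mu_{gt}+\bar r_{gt}/\bar v_{gt}$, where a bar denotes the average over that sample. If the sample has size $n$, then unconditionally $\bar r_{gt}$ and $\bar v_{gt}$ have means $0$ and $1$ and variances $O(1/n)$, since resampling at most doubles the variance of an average. The cell mean is therefore $\mu_{gt}+\bar r_{gt}+o_p(n^{-1/2})$. Hence
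\[
Z^{(n)}=C\sqrt n\,\bar r_n+o_p(1),\qquad Z^*=C\sqrt N(\bar r^*-\bar r_N)+e,\qquad e=o_p(1).
\]
Uniform integrability gives the Lindeberg condition, so $Z^{(n)}\Rightarrow Z$.

Let $r^*$ be a single bootstrap draw. The quantities
\[
\cov_*(r^*)-\Sigma,\qquad E_*[\|r^*\|^2\one(\|r^*\|>N^{1/4})],\qquad E_*\min(\|e\|,1)
\]
tend to zero in probability. For the first this is the weak law: truncate the entries of $rr^\top$ at a fixed level, apply Chebyshev's inequality to the bounded part, and bound the rest in mean by uniform integrability. The other two are nonnegative, with means tending to zero. Along a subsequence all three tend to zero almost surely. The Lindeberg--Feller theorem and Slutsky's lemma then apply given the data.
\end{proof}

\paragraph{Comparison with one limit law.}
Substituting $d_{j,\min}$ and the gaps \eqref{eq:gaps} into the definitions, and then using \eqref{eq:key}, gives
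\begin{equation}\label{eq:rep}
W=\min_j(Z^{(m)}_j+h_j),\qquad W^*=\min_j(Z_j^*+\hat h_j)\ \ge\ \min_j(Z_j^*+\tilde h_j).
\end{equation}
Pass to a subsequence on which $h\to\eta\in[0,\infty]^k$. Then $\min_j\eta_j=0$, so $\min_j(Z_j+\eta_j)$ is finite. Let $F$ be its distribution function.

By Lemma \ref{le:clt}, $D=O_p(\sqrt{m/N})$. Hence $\tilde h_j\to\eta_j$ in probability. Under (S2) this is because $D=o_p(1)$. Under (S1) it is because $D=O_p(1)$ and either $h_j\to\infty$ or $h_j=0$ eventually. Along a further subsequence, $\tilde h\to\eta$ almost surely.

Let $\tilde L$ be the conditional distribution function of the last expression in \eqref{eq:rep}. The map $(z,y)\mapsto\min_j(z_j+y_j)$ is continuous from $\mathbb R^k\times[0,\infty]^k$ to $(-\infty,\infty]$. Lemma \ref{le:clt} therefore gives
\begin{equation}\label{eq:compare}
L_m\Rightarrow F,\qquad \hat L\le\tilde L,\qquad \tilde L\Rightarrow F\ \text{ almost surely}.
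\end{equation}
Under Assumption \ref{as:scale}(i), every $Z_j$ has positive variance. A minimum of finitely many atomless variables is atomless, so $F$ is continuous. By P\'olya's theorem, both limits in \eqref{eq:compare} are uniform.

\paragraph{Symmetry.}
Replacing every $c_j$ by $-c_j$ preserves the hypotheses and turns $(W,W^*)$ into $(-M,-M^*)$. It turns $L_m(x)$ into $1-R_m((-x)-)$ and $\hat L(x)$ into $1-\hat R((-x)-)$. It thus turns $c_L^*(p)$ into $-c_U^*(1-p)$, and $\hat l(p)$ into $-\hat u(p)$. Every statement about the lower end therefore yields its counterpart at the upper end.

\paragraph{Part (a).}
By \eqref{eq:compare}, $\hat L-L_m\le(\tilde L-F)+(F-L_m)$. Almost surely, the right side tends to zero uniformly.

\paragraph{Parts (b) and (c).}
Take any $\psi=\psi_N\in\Psi_0(P_N)$ and any random level $\hat q\in(0,1)$ with $\hat q\ge p-o_p(1)$. Put $\beta_L=\sqrt m(\psi-\theta_{\min})\ge0$. If $\hat l(\hat q)>\psi$, then $W-\beta_L>c_L^*(\hat q)$, and so
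\[
p-o_p(1)\le\hat q\le\hat L(W-\beta_L)\le F(W-\beta_L)+o_p(1).
\]
Now $F(W-\beta_L)\le F(W)$, and $F(W)$ converges weakly to the uniform law on $(0,1)$. If $\beta_L\to\infty$, then $F(W-\beta_L)\to0$ in probability. Hence
\begin{equation}\label{eq:miss}
\limsup_N P\{\hat l(\hat q)>\psi\}\le
\begin{cases}1-p&\text{always},\\ 0&\text{if }\beta_L\to\infty.\end{cases}
\end{equation}
By symmetry, the same bound holds for $P\{\hat u(\hat q)<\psi\}$ with $\beta_U=\sqrt m(\theta_{\max}-\psi)$ in place of $\beta_L$. Taking $\hat q=p$, with $\psi=\theta_{\min}$ and then $\psi=\theta_{\max}$, proves (b). Adding the two error probabilities at $p=1-\alpha/2$ proves (c).

\paragraph{Part (d).}
Pass to a subsequence on which $\beta_L$ and $\beta_U$ converge in $[0,\infty]$. Suppose that one of the limits is infinite. Since $\hat p\ge1-\alpha$, \eqref{eq:miss} bounds the limiting error probabilities at the two ends by $0$ and $\alpha$.

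Otherwise $\sqrt m(\theta_{\max}-\theta_{\min})=\beta_L+\beta_U$ is bounded. Because $\min_j\hat h_j=0$, \eqref{eq:rep} gives $|W^*|\le\max_j|Z_j^*|$, so $c_L^*(1/2)=O_p(1)$. Thus $\hat l(1/2)=\theta_{\min}+O_p(m^{-1/2})$, and by symmetry
\begin{equation}\label{eq:width}
\hat w^+=\theta_{\max}-\theta_{\min}+O_p(m^{-1/2}).
\end{equation}
It follows that $\rho\hat w^+\to0$ and $\hat p\to1-\alpha/2$ in probability. Now \eqref{eq:miss} bounds the limiting error probability at each end by $\alpha/2$. \qed

\medskip
The derivation of \eqref{eq:width} does not use the bound on $\beta_L+\beta_U$. So the condition of YKHS on $\rho|\hat w^+-(\theta_{\max}-\theta_{\min})|$ holds automatically under the hypotheses of Theorem \ref{th:main}.

\subsection{Proof of Proposition \ref{pr:counter}}

Let the three groups be equally likely, and let every outcome be observed. Let $Y_1$ and $\xi$ be uniform on $\{-1,1\}$ and let $B$ be Bernoulli$(q)$, with $G,Y_1,\xi,B$ independent. The table gives $Y_2-Y_1$ in each group. The constant $\delta\in(0,1)$ is fixed below.

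\begin{center}
\begin{tabular}{cccccc}
\toprule
Case & $trt$ & $a$ & $b$ & $\cP$ indexed by & $(\theta_1,\theta_2)$\\
\midrule
(a) & $B$ & $0$ & $0$ & $q\in(0,1)$ & $(q,q)$\\
(b) & $0$ & $-\nu\xi/\delta$ & $-1-\delta\nu\xi$ & $\nu\ge1$ & $(0,1)$\\
(c) & $\nu\xi$ & $0$ & $-1$ & $\nu\ge1$ & $(0,1)$\\
\bottomrule
\end{tabular}
\end{center}

Every outcome lies within two within-group standard deviations of its cell mean, so \eqref{eq:ui} holds. Lemma \ref{le:clt} needs only \eqref{eq:ui}, and we apply it after dividing the outcomes by $\bar\sigma$. Limits are taken along the subsequence it supplies. Let $V_1,V_2$ be independent standard normal variables, and let $z_p=\Phi^{-1}(p)$.

(a) This adapts the Bernoulli example in \citet[Example 2.1]{romano}. Here $\bar\sigma^2\le15/4$ and $\gamma=\infty$. Take $q=N^{-2}$. With probability at least $1-1/N$, every sampled $B$ is zero. All estimates and all bootstrap estimates are then zero, so both intervals equal $\{0\}$ and miss $q$.

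(b) Here $\gamma=1$, $\bar\sigma^2\le6\nu^2/\delta^2$ and $\sigma_j^2\ge3\delta^2\nu^2$. So Assumption \ref{as:scale}(i) holds, and so does (S1) with $m=N$. Take $\nu=\sqrt{N/3}$ and $p=1-\alpha/2$. Then
\[
(\hat\theta_{N1},\hat\theta_{N2})\Rightarrow(V_1/\delta,\ 1+\delta V_2),
\]
and $\hat\theta_2^*-\hat\theta_{N2}\Rightarrow\mathcal N(0,\delta^2)$ given the data. On the event $\hat\theta_{N1}>\hat\theta_{N2}$ we have $\hat h_2=0$. On that event \eqref{eq:rep} gives $W^*\le\sqrt N(\hat\theta_2^*-\hat\theta_{N2})$, and so $\hat l(p)\ge\hat\theta_{N2}-\delta z_p-o_p(1)$. Therefore
\[
\liminf_N P\{\hat l(p)>0\}\ge P(V_1/\delta>1+\delta V_2>\delta z_p).
\]
The right side tends to $1/2$ as $\delta\to0$, so we can fix $\delta$ for which it exceeds $\alpha$. Since $\theta_{\min}=0$, conclusion (c) fails.

(c) Here $\bar\sigma^2\le6\nu^2$ and $\sigma_j^2=3\nu^2$, so Assumption \ref{as:scale}(i) holds. Let $m$ satisfy (S2), and let $\rho\to\infty$ with $\rho/\sqrt m\to0$. Each single $P$ satisfies all of Assumption \ref{as:scale}, so \eqref{eq:width} gives the remaining condition on $\rho$ at that $P$.

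Now take $\nu=\sqrt{m/3}$. In any sample with no empty group, the second estimate exceeds the first by exactly one. So, outside an event of vanishing probability, $W^*=M^*=\sqrt N(\hat\theta_1^*-\hat\theta_{N1})$. Since $\sigma_1^2=m$, we obtain $\hat\theta_{m1}\Rightarrow V_1$, and both $m^{-1/2}c_L^*(p)$ and $m^{-1/2}c_U^*(p)$ tend to $z_p$ in probability for each $p$. Hence $\hat w^+\to1$ and $\hat p\to1-\alpha$ in probability. The critical values are monotone in $p$, so the endpoints of $CI^\psi_{1-\alpha}$ converge jointly in law to $V_1-z_{1-\alpha}$ and $V_1+1+z_{1-\alpha}$. The probability of missing $\psi=0$ tends to $\alpha+\Phi(-1-z_{1-\alpha})>\alpha$. \qed

\subsection{Proof of Proposition \ref{pr:slack}}

Reduce to $\bar\sigma=1$ as in Section \ref{sec:proof}. The derivation of \eqref{eq:compare} did not use Assumption \ref{as:scale}(i). Let $x=\inf\{y:F(y)\ge p\}$. By the portmanteau theorem, almost surely
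\[
\limsup_N\hat L(x-\epsilon/2)\le F(x-\epsilon/2)<p,
\]
so $c_L^*(p)\ge x-\epsilon/2$ eventually. Hence
\[
\liminf_N P\{W\le c_L^*(p)+\epsilon\}\ge\liminf_N P\{W<x+\epsilon/2\}\ge F(x)\ge p.
\]
Symmetry gives the upper end, and adding the two error probabilities gives (c). \qed

\end{document}
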